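# Pseudo-Euclidean Embedding of Doubling Metrics: Small Relative Error in a Dimension Independent of the Database Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—*MetricMap* represents $N$ objects of a metric space exactly in a pseudo-Euclidean space of dimension at most $N-1$, and lowers the dimension at the price of an additive error. We show that for a database of bounded intrinsic dimension, the error can be made relative and the target dimension independent of $N$. Fix $K,s\ge1$, and suppose that every $r$-separated subset of the database with diameter at most $R\ge r$ has at most $K(R/r)^s$ objects. Then $O(\varepsilon^{-s}\log(2/\varepsilon))$ dimensions suffice to preserve all squared distances with relative error $\varepsilon$. The guarantee includes the distances from the database to arbitrary query objects, and none of these distances is overestimated. For $K\ge2$, the dimension is optimal up to a constant factor as $\varepsilon\to0$. If queries are excluded, it is optimal up to the logarithm for $K\ge4$. We deduce that a metric space embeds with finite distortion in a finite-dimensional pseudo-Euclidean space if and only if it is doubling.**

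***Index Terms*—Doubling metric, embedding method, low-rank approximation, nearest neighbors, pseudo-Euclidean space, similarity search.**

## I. Introduction

Similarity search asks for the objects of a database $\mathcal D$ that are close to a query object under a metric $d$. An embedding method replaces the objects by short vectors and compares the vectors instead. Ideally, the vectors stay short as the database grows, and small distances are estimated as reliably as large ones. The embedding should also be *contractive*, meaning that it never overestimates a distance, so that no answer is lost.

### A. The *MetricMap* Algorithm

Wang, Wang, Shasha, and Zhang [1] use the pseudo-Euclidean space $R^{p,q}$ as the target. It has dimension $m=p+q$ and carries the quadratic form

$$\Psi(v)=v_1^2+\dots+v_p^2-v_{p+1}^2-\dots-v_{p+q}^2.$$

For a map $F$ into this space, write $\Psi_F(x,y)=\Psi(F(x)-F(y))$.

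Their central result is that any $N$ objects have a representation with $\Psi_F=d^2$ and $m\le N-1$ [1, Th. 1]. Keeping only the $m$ eigenvalues of the Gram matrix that are largest in absolute value changes each squared distance by at most four times the absolute value of the next eigenvalue [1, Th. 2]. This error can exceed the small distances on which a search depends. The error bound for a new object assumes that the object is embeddable and very close to a stored one [1, Th. 5]. Moreover, the method is not contractive [2].

In this paper we replace the eigenvalue truncation by a multiscale construction. Call $\mathcal D$ *$(K,s)$-homogeneous* if it satisfies the packing condition of the abstract. Let $\mathcal U\supseteq\mathcal D$ be any metric space of possible queries. Our results are as follows.

1. If $\mathcal D$ is $(K,s)$-homogeneous and $0<\varepsilon<1$, there is a map $F$ on $\mathcal U$ such that
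$$(1-\varepsilon)\,d(x,y)^2\le\Psi_F(x,y)\le d(x,y)^2\qquad(x\in\mathcal D,\ y\in\mathcal U).\tag{1}$$
Its dimension is at most $K(C/\varepsilon)^s\log(2K/\varepsilon)$, where $C$ is an absolute constant. This is the main result (Theorem 3).
2. For $\varepsilon\le1/4$, some $(2,s)$-homogeneous database needs dimension at least $\frac s2\varepsilon^{-s}\log(1/\varepsilon)-1$ for (1). Even with $\mathcal U=\mathcal D$, some $(4,s)$-homogeneous database needs dimension at least $\frac14\varepsilon^{-s}-2$ (Theorems 6 and 7).
3. A finite database with doubling constant $\lambda$ has an embedding with distortion $O(k)$, queries included, in dimension $O(\lambda^{1/k}\log^4\lambda)$, for each integer $1\le k\le\log\lambda$ (Theorem 4).
4. The doubling spaces are exactly those that embed with finite distortion in some $R^{p,q}$ (Theorem 8).

## II. Related Work

### A. Pseudo-Euclidean Embeddings

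Exact pseudo-Euclidean representations were brought into pattern recognition by Goldfarb [3]. Deng *et al.* [4] improved the choice of eigenvalues, with the total squared error as the objective. A Johnson–Lindenstrauss lemma for $R^{p,q}$ was proved in [5]. It gives dimension $O(\varepsilon^{-2}\log N)$, but its error is proportional to the squared *Euclidean* length of a difference vector, which can be much larger than $d^2$.

The closest work is that of Muravya, Bespalov, and Vozianova [6], who study relative error for general finite metrics. They prove that distortion below 3 needs dimension $\Omega(N)$ in the worst case, and that every fixed distortion needs a positive power of $N$. For fixed distortion above 3 and distances in $[1,\Phi]$, they obtain dimension $O(\Phi^2\sqrt N\log N)$. Thus a bound independent of $N$ needs an assumption on the data. Theorems 3 and 8 show that doubling is the right assumption, and that under it neither $N$, nor $\Phi$, nor the threshold 3 plays a role.

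### B. Embeddings of Doubling Metrics

Assouad [7] proved that if $d$ is doubling, then the *snowflake* $d^\alpha$, $0<\alpha<1$, embeds with bounded distortion in a Euclidean space of bounded dimension. For $\alpha=1$ this fails even in Hilbert space [8], [9]. Quantitative versions of Assouad's theorem appear in [10], [11], and Har-Peled and Mendel [12] embed $d^{1/2}$ with distortion $1+\varepsilon$ in $\ell_\infty$ of bounded dimension. For $d$ itself, Elkin and Neiman [13] obtain distortion $1+\varepsilon$ in $\ell_\infty$, including distances to arbitrary outside points, in a dimension proportional to $\log N$. Theorem 3 needs neither the snowflake nor the factor $\log N$.

Several of our tools are borrowed. Coloring nets, and adding distant scales in shared coordinates, come from Assouad's method and its refinements [7], [12]. The telescoping sum in Section III-C is a standard multiresolution expansion. Section III-E uses the random partitions of [14], combined with the local lemma as in [10], [11]. Theorem 7 adapts the Hadamard metrics of [6]. The ingredients that we believe to be new are the quartic identity used to merge scales in Theorem 1 and the choice of coloring radii in Theorem 2, which yields the optimal dimension.

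Section III constructs the embeddings. Section IV applies them to queries. Section V proves the lower bounds, and Section VI concludes.

## III. The Theory Underlying the Embedding

Assouad's method adds features of scale $r$ with weight $r^\alpha$, and it needs $\alpha<1$ to keep the scales from interfering. A quadratic expression in the features then gives scale $r$ the weight $r^{2\alpha}$, whereas we need $r^2$. We therefore take $\alpha=1/2$ and use a quartic expression, which an indefinite form can represent.

Section III-B carries this out. Section III-C treats a single scale, and Section III-D combines the two. Section III-E trades accuracy for a smaller dimension.

### A. Notation and Basic Definitions

Throughout, $\mathcal D$ is a nonempty subset of a metric space $(\mathcal U,d)$, and either may be infinite. Pseudometrics are covered by identifying objects at distance zero. We write $\log$ for the logarithm to base 2, and $t_+=\max(t,0)$.

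A set is *$r$-separated* if its distinct points are at distance at least $r$. An *$r$-net* of a set is a maximal $r$-separated subset. Every point of the set is then at distance less than $r$ from some point of the net.

*Definition 1:* Let $K,s\ge1$. The database is *$(K,s)$-homogeneous* if, for all $0<r\le R$, each $r$-separated subset of diameter at most $R$ has at most $K(R/r)^s$ points. It is *doubling with constant $\lambda\ge2$* if each of its balls is covered by at most $\lambda$ balls of half the radius.

Repeated halving shows that doubling with constant $\lambda$ implies $(\lambda^2,\log\lambda)$-homogeneity. Conversely, a $(K,s)$-homogeneous space is doubling with constant $K4^s$. Nets in such a space are countable, since their bounded subsets are finite.

*Definition 2:* A map $F:\mathcal U\to R^{p,q}$ is an *$\varepsilon$-representation* if it satisfies (1). It has *distortion $D$* if it satisfies (1) with $D^{-2}$ in place of $1-\varepsilon$.

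*Example 1:* Let $\mathcal C_t=\{0,1\}^t$. Give two distinct words the distance $2^{-\ell/s}$, where $\ell$ is the length of their longest common prefix. This is an ultrametric, and it is $(2,s)$-homogeneous. Indeed, consider an $r$-separated set of at least two words with diameter at most $R$. Let $a$ and $b$ be the least and greatest values of $\ell$ among its pairs. The words share their first $a$ bits and are determined by their first $b+1$ bits. Hence there are at most $2^{b+1-a}\le2(R/r)^s$ of them. □

We will use the following partition of unity. Let $Z$ be an $\eta$-net of a $(K,s)$-homogeneous database, and put $\mu=K4^s$. For $z\in Z$, define functions on $\mathcal U$ by

$$b_z(y)=\bigl(2-d(y,z)/\eta\bigr)_+,\qquad \varphi_z=\frac{b_z}{\max(1,\sum_{z'}b_{z'})},\qquad\theta=\sum_z\varphi_z .$$

They have three properties.

- (P1) $\varphi_z\ge0$, and $\varphi_z(y)=0$ if $d(y,z)\ge2\eta$.
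- (P2) $\theta\le1$ on $\mathcal U$, and $\theta=1$ on $\mathcal D$.
- (P3) For every $Z'\subseteq Z$, the function $\sum_{z\in Z'}\varphi_z$ is $(4\mu/\eta)$-Lipschitz.

The first two are immediate. For (P3), at most $\mu$ of the $b_z$ are nonzero at any point, so every partial sum of them is $(2\mu/\eta)$-Lipschitz. Now use $|a/b-a'/b'|\le|a-a'|+|b-b'|$, which holds when $b,b'\ge1$ and $0\le a'\le b'$.

### B. Merging the Scales

*Definition 3:* Let $r>0$ and $H\ge2$. A triple $(f,g,w)$ of functions on $\mathcal U$ is *$(r,H)$-admissible* if

- $f$ and $g$ take values in $[-H,H]$ and are $(H/r)$-Lipschitz;
- $w$ takes values in $[0,1]$ and is $(2/r)$-Lipschitz;
- $w=1$ wherever $f\ne0$, and $w=0$ wherever $g\ne0$.

The *kernel* of a finite family $(f_c,g_c,w_c)$ of such triples is

$$S(x,y)=\sum_c\bigl(f_c(x)g_c(y)+f_c(y)g_c(x)\bigr).$$

If $f_c(x)g_c(y)\neq0$, then $w_c(x)-w_c(y)=1$. Hence

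$$S(x,y)=0\quad\text{whenever } d(x,y)<r/2.\tag{2}$$

The next theorem shows that all scales together cost only a logarithmic factor more than one scale.

**Theorem 1:** For each $j\in\mathbb Z$, let $S_j$ be the kernel of at most $n$ triples that are $(2^j,H)$-admissible, where $n$ is a positive integer. Let $0<\tau\le1$ and $L=\lceil8\log(2^{13}nH^4/\tau)\rceil$. There is a map $F:\mathcal U\to R^{p,p}$, with $p=12nL$, such that

$$\Bigl|\Psi_F(x,y)-\sum_{j\in\mathbb Z}4^jS_j(x,y)\Bigr|\le\tau\,d(x,y)^2\qquad(x,y\in\mathcal U).$$

*Proof:* Add zero triples so that each scale has exactly $n$ triples $(f_{j,c},g_{j,c},w_{j,c})$. For a pair $x,y$ and a function $h$, write $\Delta h=h(x)-h(y)$. Every admissible triple satisfies

$$f(x)g(y)+f(y)g(x)=-(\Delta w)^2\,\Delta f\,\Delta g.\tag{3}$$

Indeed, $fg=0$ pointwise, so the left side equals $-\Delta f\Delta g$. If the left side is nonzero, then $|\Delta w|=1$.

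Let $d=d(x,y)>0$ and $\omega_j=2^{-|j-\log d|/2}$. Each function $h$ in a triple of scale $2^j$ satisfies

$$2^{j/2}|\Delta h|\le2H\,2^{j/2}\min(1,d/2^j)=2H\sqrt d\,\omega_j.\tag{4}$$

Fix $o\in\mathcal D$. For each $c$ and each residue $\ell$ modulo $L$, define

$$\hat f_{\ell,c}(x)=\sum_{j\equiv\ell}2^{j/2}\bigl(f_{j,c}(x)-f_{j,c}(o)\bigr),$$

and define $\hat g_{\ell,c}$ and $\hat w_{\ell,c}$ in the same way. By (4), these series and the expansions below converge absolutely. Put

$$P(x,y)=-\sum_{\ell,c}(\Delta\hat w_{\ell,c})^2\,\Delta\hat f_{\ell,c}\,\Delta\hat g_{\ell,c}.\tag{5}$$

Expand each summand of (5) over quadruples $(j_1,j_2,j_3,j_4)$ of indices congruent to $\ell$. By (3), the quadruples with four equal indices contribute exactly $\sum_j4^jS_j(x,y)$ in total.

To bound the others, fix $\ell$ and $c$, and let $j^*$ be an index of the class nearest to $\log d$. On either side of $j^*$, the other indices of the class are at distances at least $L/2,3L/2,\dots$ from $\log d$. Therefore

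$$\zeta:=\sum_{j\equiv\ell,\ j\ne j^*}\omega_j\le\frac{2\cdot2^{-L/4}}{1-2^{-L/2}}\le4\cdot2^{-L/4}\le1.$$

A quadruple whose indices are not all equal contains an index other than $j^*$. By (4), these quadruples contribute at most

$$16H^4d^2\bigl((\omega_{j^*}+\zeta)^4-\omega_{j^*}^4\bigr)\le16H^4d^2\cdot15\zeta\le960H^42^{-L/4}d^2$$

in absolute value. Summing over $\ell$ and $c$, and using $L\le8\cdot2^{L/8}$, we get

$$\Bigl|P(x,y)-\sum_j4^jS_j(x,y)\Bigr|\le7680\,nH^42^{-L/8}d^2\le\tau d^2.$$

For $x=y$, both terms on the left vanish.

It remains to realize $P$ as a squared distance. Each summand of (5) is a sum of $3\cdot2\cdot2=12$ products of a function of $x$ with a function of $y$. Thus $P(x,y)=\alpha(x)\cdot\beta(y)$ for some maps $\alpha,\beta:\mathcal U\to R^{p}$, where the dot is the ordinary scalar product. Since $P$ is symmetric and vanishes on the diagonal, $\Delta\alpha\cdot\Delta\beta=-2P(x,y)$. The map

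$$F=\tfrac1{\sqrt8}\,(\alpha-\beta,\ \alpha+\beta)$$

therefore satisfies $\Psi_F(x,y)=-\frac12\Delta\alpha\cdot\Delta\beta=P(x,y)$. □

### C. Approximation at One Scale

Define $\kappa(0)=0$ and $\kappa(t)=t^2\,(1-|\log t-1|)_+$ for $t>0$. This function vanishes outside $(1,4)$, takes values in $[0,16]$, and is 16-Lipschitz. The integer translates of $(1-|u|)_+$ sum to 1, so

$$\sum_{j\in\mathbb Z}4^j\kappa(t/2^j)=t^2.\tag{6}$$

We now approximate one term of (6). To keep the number of triples bounded, distant net points must share a triple, and this causes errors on distant pairs. We let these errors grow like the power $3/2$ of the distance, which is slow enough to be summed over the scales.

**Theorem 2:** Let $\mathcal D$ be $(K,s)$-homogeneous. Let $\eta=8^{-T-1}$ for an integer $T\ge0$, and let $H=40K4^s/\eta$. For every $r>0$ there are at most $2K(20/\eta)^s$ triples, all $(r,H)$-admissible, whose kernel satisfies

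$$\bigl|S(x,y)-\kappa(d(x,y)/r)\bigr|\le360\,\eta\,\bigl(d(x,y)/r\bigr)^{3/2}\qquad(x\in\mathcal D,\ y\in\mathcal U).$$

*Proof:* Rescale the metric so that $r=1$. There are four steps.

*i) A telescoping expansion.* Put $\eta_i=8^i\eta$ for $0\le i\le T$, so that $\eta_T=1/8$. Let $Z_0$ be an $\eta_0$-net of $\mathcal D$, with the functions $\varphi_z$ and $\theta$ of Section III-A. For $i<T$, let $Z_{i+1}$ be an $\eta_{i+1}$-net of $Z_i$, and choose $\pi_i:Z_i\to Z_{i+1}$ with $d(u,\pi_i(u))<\eta_{i+1}$. Each $z\in Z_0$ has ancestors $z_0=z$ and $z_{i+1}=\pi_i(z_i)$.

For $u\in Z_i$, define

$$\varphi_{i,u}=\sum_{z\in Z_0:\ z_i=u}\varphi_z,\qquad
\gamma_{i,u}(y)=\begin{cases}\kappa(d(u,y))-\kappa(d(\pi_i(u),y)),&i<T,\\ \kappa(d(u,y)),&i=T.\end{cases}$$

Then $\sum_u\varphi_{i,u}=\theta$ for every $i$. Each $\gamma_{i,u}$ is 32-Lipschitz and satisfies $|\gamma_{i,u}|\le128\eta_i\le16$. Since $2\eta_0+\eta_1+\dots+\eta_i\le2\eta_i\le1/4$, and $\kappa$ vanishes outside $(1,4)$, we have

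$$\varphi_{i,u}(y)\ne0\ \Rightarrow\ d(u,y)<\tfrac14,\qquad\gamma_{i,u}(y)\ne0\ \Rightarrow\ \tfrac78<d(u,y)<\tfrac{33}8.\tag{7}$$

Telescoping along the ancestors of each $z$ gives

$$G_0(x,y):=\sum_{i=0}^T\sum_{u\in Z_i}\varphi_{i,u}(x)\gamma_{i,u}(y)=\sum_{z\in Z_0}\varphi_z(x)\,\kappa(d(z,y)).$$

By (P1), (P2), and the Lipschitz bound on $\kappa$,

$$|G_0(x,y)-\theta(x)\kappa(d(x,y))|\le32\eta\qquad(x,y\in\mathcal U).\tag{8}$$

*ii) The triples.* Color $Z_i$ greedily so that distinct points of the same color are more than $10\cdot4^i$ apart. The number of colors needed is at most the largest number of points of $Z_i$ in a ball of that radius. This is at most

$$K(20\cdot4^i/\eta_i)^s=K(20/\eta)^s\,2^{-is}.$$

Since $s\ge1$, all levels together have at most $2K(20/\eta)^s$ color classes. For a nonempty class $c$ of level $i$, put

$$f_c=\sum_{u\in c}\varphi_{i,u},\qquad\tilde g_c=\sum_{u\in c}\gamma_{i,u},\qquad g_c=(1-\theta/2)\,\tilde g_c,$$

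$$w_c(y)=\min\bigl(1,(\tfrac32-2d(y,c))_+\bigr).$$

We check admissibility. By (7), at most one summand of $\tilde g_c$ is nonzero at any point. Hence $|\tilde g_c|\le16$, and $\tilde g_c$ is 64-Lipschitz. By (P3), $f_c$ is $(4\mu/\eta)$-Lipschitz, and $g_c$ has Lipschitz constant at most $64+32\mu/\eta\le H$. Also $|f_c|\le1$, $|g_c|\le16$, and $w_c$ is 2-Lipschitz.

If $f_c(y)\ne0$, then $d(y,c)<1/4$, so $w_c(y)=1$. If $g_c(y)\ne0$, then one point of $c$ is at distance between $7/8$ and $33/8$ from $y$, and all the others are at distance more than 5. So $w_c(y)=0$.

*iii) The error caused by sharing.* Let $G(x,y)=\sum_cf_c(x)\tilde g_c(y)$, summed over the classes of all levels, and let $d=d(x,y)$. Then $G-G_0$ is the sum of the terms $\varphi_{i,u}(x)\gamma_{i,u'}(y)$ in which $u\neq u'$ belong to the same class of level $i$. By (7), such a term is nonzero only if

$$d>10\cdot4^i-\tfrac14-\tfrac{33}8\ge4^i.$$

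For each $u$, at most one $u'$ contributes. So level $i$ contributes at most $128\eta_i\theta(x)$ in absolute value, and

$$|G(x,y)-G_0(x,y)|\le128\,\eta\sum_{i\ge0:\ 4^i\le d}8^i\le147\,\eta\,d^{3/2}.$$

If $d\ge1/2$, then $32\le91d^{3/2}$. Combining this with (8), we obtain

$$|G(x,y)-\theta(x)\kappa(d)|\le240\,\eta\,d^{3/2}\qquad(x,y\in\mathcal U,\ d\ge\tfrac12).\tag{9}$$

*iv) Symmetrization.* Let $x\in\mathcal D$ and $y\in\mathcal U$. If $d<1/2$, both $S(x,y)$ and $\kappa(d)$ vanish. Otherwise, since $\theta(x)=1$,

$$S(x,y)=\bigl(1-\tfrac12\theta(y)\bigr)G(x,y)+\tfrac12G(y,x).$$

By (9), this differs by at most $360\eta d^{3/2}$ from

$$\bigl(1-\tfrac12\theta(y)\bigr)\kappa(d)+\tfrac12\theta(y)\kappa(d)=\kappa(d).\qquad\square$$

### D. Embedding of Database and Query Objects

**Theorem 3 (Main Theorem):** There is an absolute constant $C$ with the following property. Let $K,s\ge1$, let $\mathcal D$ be a $(K,s)$-homogeneous subset of an arbitrary metric space $\mathcal U$, and let $0<\varepsilon<1$. Then there is a map $F:\mathcal U\to R^{p,p}$, with

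$$2p\le K\,(C/\varepsilon)^s\log(2K/\varepsilon),$$

such that $(1-\varepsilon)d(x,y)^2\le\Psi_F(x,y)\le d(x,y)^2$ for all $x\in\mathcal D$ and $y\in\mathcal U$.

*Proof:* Let $\eta$ be the largest number of the form $8^{-T-1}$ that is at most $\varepsilon/7200$. Then $\eta>\varepsilon/57600$. Let $S_j$ be the kernel given by Theorem 2 for $r=2^j$.

Take $x\in\mathcal D$ and $y\in\mathcal U$ at distance $d>0$. If $2^j>2d$, then $S_j(x,y)=\kappa(d/2^j)=0$ by (2). Hence (6) gives

$$\Bigl|\sum_j4^jS_j(x,y)-d^2\Bigr|\le360\,\eta\,d^{3/2}\sum_{2^j\le2d}2^{j/2}\le1800\,\eta\,d^2\le\frac\varepsilon4d^2.$$

Theorem 1 with $\tau=\varepsilon/4$ yields a map $F_0$ with $|\Psi_{F_0}(x,y)-d^2|\le\frac\varepsilon2d^2$. Put $F=F_0/\sqrt{1+\varepsilon/2}$. Since $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$, this map satisfies (1).

Its dimension is $24nL$, where $n\le2K(20/\eta)^s$ and $L=O(s\log(2K/\varepsilon))$. As $s\ge1$, the factor $s$ and the absolute constants can be absorbed into $C^s$. □

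For fixed $K$ and $s$, the theorem says that $m$ dimensions give relative error $O(((\log m)/m)^{1/s})$. This bound takes the place of the additive bound of [1, Th. 2]. It needs no distinction between embeddable and unembeddable queries.

*Remark 1:* In our construction, $F(y)$ is determined by the distances from $y$ to the database. Unlike in *MetricMap*, it is not determined by the distances to a small fixed set of reference objects. This is unavoidable. In Example 1, two words that differ only in the last bit are equidistant from every other word. With fewer than $N/2$ reference objects, some such pair contains no reference object, and its two words receive the same image.

### E. Larger Distortion in Fewer Dimensions

The dimension in Theorem 3 is exponential in $s$. Allowing a larger distortion reduces the exponent in proportion.

**Theorem 4:** Let $\mathcal D$ be finite and doubling with constant $\lambda\ge2$, and let $\mathcal U\supseteq\mathcal D$ be arbitrary. For each integer $1\le k\le\log\lambda$, there is a map of $\mathcal U$ with distortion $O(k)$, in the sense of Definition 2, into a pseudo-Euclidean space of dimension $O(\lambda^{1/k}\log^4\lambda)$. The implied constants are absolute.

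*Proof:* We first work inside $\mathcal D$ at scale $r=1$, using $(\lambda^2,\log\lambda)$-homogeneity. Let $B(x,t)$ denote the closed ball in $\mathcal D$. Put $h=4k$ and $R=6h$. Let $Z$ be a 1-net and $W$ an $R$-net of $\mathcal D$.

*i) Partitions.* For $1\le i\le h$, a *random map of type $i$* is obtained as follows. Give the points of $W$ independent uniform labels in $[0,1]$, and send each $x\in\mathcal D$ to the point of $W\cap B(x,R+6i-3)$ with the least label. Such a map moves each point by less than $2R$.

For $z\in Z$ and $0\le i\le h$, let $N_i=|W\cap B(z,R+6i)|$. Then $N_0\ge1$ and $N_h\le\lambda^4$. A map of type $i$ is constant on $B(z,3)$ if the least label in $B(z,R+6i)$ occurs in $B(z,R+6i-6)$. This has probability $N_{i-1}/N_i$. By the inequality of arithmetic and geometric means,

$$\sum_{i=1}^hN_{i-1}/N_i\ge h\lambda^{-1/k}.$$

Take $\nu$ maps of each type, all independent. The event that none is constant on $B(z,3)$ has probability at most $\exp(-\nu h\lambda^{-1/k})$, and it depends only on labels in $B(z,2R)$. At most $M=\lambda^2(8R)^{\log\lambda}$ points of $Z$, including $z$, lie within $4R$ of $z$.

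The Lovász local lemma [15] says that finitely many events can all be avoided if each has probability at most $1/(eM)$ and is mutually independent of all but at most $M-1$ of the others. It applies with $\nu=\lceil\lambda^{1/k}\ln(eM)/h\rceil$. We obtain $\nu h=O(\lambda^{1/k}\log^2\lambda)$ maps $\sigma_a:\mathcal D\to W$, and for each $z\in Z$ an index $a(z)$ such that $\sigma_{a(z)}$ is constant on $B(z,3)$.

*ii) The triples.* Color $W$ with at most $\lambda^7$ colors so that distinct points within distance $14R$ have different colors. Give the colors binary words of length $E=O(\log\lambda)$, any two of which differ in at least $E/4$ positions. Such words exist by the Gilbert–Varshamov bound.

Let $c=(a,\ell,b)$, with $1\le\ell\le E$ and $b\in\{0,1\}$. Let $V_c$ be the set of $x\in\mathcal D$ for which the word of $\sigma_a(x)$ has bit $b$ in position $\ell$. Put $t_c(x)=\min(1,d(x,\mathcal D\setminus V_c))$, with $t_c=1$ if $V_c=\mathcal D$. Using the partition of unity of $Z$, define

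$$f_c=\frac1E\sum_{z\in Z\cap V_c:\ a(z)=a}\varphi_z,\qquad g_c=(1-2t_c)_+,\qquad w_c=(2t_c-1)_+.$$

If $f_c(x)\ne0$, then $d(x,z)<2$ for some $z$ with $B(z,3)\subseteq V_c$, so $t_c(x)=1$. It follows that the triples are $(1,4\lambda^4)$-admissible on $\mathcal D$. Their number is $n=O(\lambda^{1/k}\log^3\lambda)$. Since $\sum_cf_c=1$ and $0\le g_c\le1$, their kernel satisfies $0\le S\le2$.

Suppose that $5R\le d(x,y)\le10R$ and $\varphi_z(x)>0$. The points $\sigma_{a(z)}(z)=\sigma_{a(z)}(x)$ and $\sigma_{a(z)}(y)$ are distinct and within distance $14R$. Their words thus differ in at least $E/4$ positions. Each such position gives an index $c=(a(z),\ell,b)$ with $z\in V_c$ and $g_c(y)=1$. Summing over $z$ gives $\sum_cf_c(x)g_c(y)\ge1/4$, and by symmetry $S(x,y)\ge1/2$.

*iii) All scales.* Carry out the construction at every scale $2^j$, obtaining kernels $S_j$. For database objects at distance $d>0$, some $j$ has $5R\le d/2^j\le10R$. Together with (2), this gives

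$$\frac{d^2}{200R^2}\le\sum_j4^jS_j(x,y)\le2\sum_{2^j\le2d}4^j\le\frac{32}3d^2.$$

Apply Theorem 1 on $\mathcal D$ with $\tau=1/(400R^2)$, so that $L=O(\log\lambda)$. We get a map $F_0$ of the stated dimension with $d^2/(400R^2)\le\Psi_{F_0}\le11d^2$.

*iv) Queries.* For $y\in\mathcal U$, choose a nearest object $y'\in\mathcal D$. Put $F(y)=(d(y,y'),F_0(y'))$, where the new coordinate has positive sign. For $x\in\mathcal D$ and $d=d(x,y)$,

$$d(y,y')\le d,\qquad d(x,y')\le2d,\qquad d^2\le2d(y,y')^2+2d(x,y')^2.$$

Hence $d^2/(800R^2)\le\Psi_F(x,y)\le45d^2$, and $F/\sqrt{45}$ has distortion $O(k)$. □

## IV. Query Processing

The correctness proof for nearest-neighbor search in [1, Th. 11] assumes that the embedding preserves query distances exactly. With (1), filtering can be justified without that assumption.

**Theorem 5:** Let $\mathcal D$ be finite, let $F$ be an $\varepsilon$-representation, and let $y\in\mathcal U$.

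1. The set $\{x\in\mathcal D:\Psi_F(x,y)\le\rho^2\}$ contains every object within distance $\rho$ of $y$, and only objects within distance $\rho/\sqrt{1-\varepsilon}$.
2. Let $x_0$ minimize $\Psi_F(\cdot,y)$ on $\mathcal D$. Then $d(x_0,y)\le d(y,\mathcal D)/\sqrt{1-\varepsilon}$, and every nearest neighbor $x^*$ of $y$ satisfies $\Psi_F(x^*,y)\le\Psi_F(x_0,y)/(1-\varepsilon)$.

*Proof:* The first part follows directly from (1). Both claims of the second part follow from

$$(1-\varepsilon)d(x_0,y)^2\le\Psi_F(x_0,y)\le\Psi_F(x^*,y)\le d(x^*,y)^2\le d(x_0,y)^2.\qquad\square$$

Thus filtering in the target space has 100% recall for both kinds of query. Checking the surviving objects with $d$ gives the exact answer.

## V. Optimality of the Dimension

Let $\psi$ be the symmetric bilinear form with $\psi(v,v)=\Psi(v)$. All three results of this section use the identity

$$\Psi_F(x,y)=\Psi(F(x))+\Psi(F(y))-2\psi(F(x),F(y)),\tag{10}$$

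and they hold for every signature.

### A. Databases With Queries

**Theorem 6:** Let $s\ge1$ and $0<\varepsilon\le1/4$. There are finite metric spaces $\mathcal D\subset\mathcal U$, with $\mathcal D$ being $(2,s)$-homogeneous, for which every $\varepsilon$-representation has dimension

$$m\ge\tfrac s2\,\varepsilon^{-s}\log(1/\varepsilon)-1.$$

*Proof:* Put $t=\lfloor s\log(1/\varepsilon)\rfloor$, so that $2^{-t/s}\ge\varepsilon$. Let $\mathcal D\subset\mathcal C_{2t+1}$ consist of the words $x=0^\ell1\sigma0^{t-\ell}$, with $0\le\ell\le t$ and $\sigma\in\{0,1\}^t$. Its size is

$$N=(t+1)2^t\ge\tfrac s2\,\varepsilon^{-s}\log(1/\varepsilon).$$

For such a word, put $R_x=2^{-\ell/s}$. For each $A\subseteq\mathcal D$, define $h_A(x)=(1+\varepsilon)R_x$ if $x\in A$, and $h_A(x)=R_x$ otherwise. We claim that

$$|h_A(x)-h_A(x')|\le d(x,x')\le h_A(x)+h_A(x').\tag{11}$$

If $x\ne x'$ and $R_x=R_{x'}$, then $\varepsilon R_x\le d(x,x')\le R_x$, which gives (11). If $R_x>R_{x'}$, then $d(x,x')=R_x\le h_A(x)$, and both values of $h_A$ lie in $[\varepsilon R_x,(1+\varepsilon)R_x]$. This gives (11) as well.

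Place $\mathcal D$ isometrically in the space of real functions on $\mathcal D$ with the maximum norm, by $x\mapsto d(x,\cdot)$. Form $\mathcal U$ by adding all the functions $h_A$. By (11), the distance from $x$ to $h_A$ is $h_A(x)$.

Suppose that an $\varepsilon$-representation has $m<N-1$. Then there are real numbers $a_x$, not all zero, with $\sum_xa_x=0$ and $\sum_xa_xF(x)=0$. By (10), the sum $\sum_xa_x\Psi_F(x,y)$ does not depend on $y$.

Let $A=\{x:a_x>0\}$ and $A'=\mathcal D\setminus A$. Since $(1-\varepsilon)(1+\varepsilon)^2>1$, inequality (1) shows that $\Psi_F(x,h_A)-\Psi_F(x,h_{A'})$ is positive for $x\in A$ and negative for $x\in A'$. So the sum is strictly larger at $y=h_A$ than at $y=h_{A'}$, a contradiction. Hence $m\ge N-1$. □

By Theorems 3 and 6, for fixed $K\ge2$ and $s\ge1$ the worst-case dimension is $\Theta(\varepsilon^{-s}\log(1/\varepsilon))$ as $\varepsilon\to0$.

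### B. Databases Without Queries

**Theorem 7:** Let $s\ge1$ and $0<\varepsilon\le1/4$. There is a finite $(4,s)$-homogeneous space $\mathcal D=\mathcal U$ for which every $\varepsilon$-representation has dimension $m\ge\frac14\varepsilon^{-s}-2$.

*Proof:* Put $t=\lfloor s\log(1/\varepsilon)\rfloor+1$ and $n=2^t>\varepsilon^{-s}$. Let $B$ be an $n\times n$ Hadamard matrix. Take two copies of $\mathcal C_t$. For $x$ in the first copy and $y$ in the second, put

$$d(x,y)^2=1+\varepsilon+\varepsilon B_{xy}.$$

Nonzero distances within a copy lie in $[\varepsilon,1]$, and distances between the copies lie in $[1,1+\varepsilon]$. So $d$ is a metric, and it is $(4,s)$-homogeneous by Example 1.

Given an $\varepsilon$-representation, define

$$B'_{xy}=\frac1\varepsilon\Bigl(\frac{\Psi_F(x,y)}{1-\varepsilon/2}-1-\varepsilon\Bigr).$$

By (10), $B'$ has rank at most $m+2$. By (1),

$$|B'_{xy}-B_{xy}|\le\frac{d(x,y)^2}{2-\varepsilon}\le\frac67.$$

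All singular values of $B$ equal $\sqrt n$. By the Eckart–Young theorem, the squared Frobenius norm of $B-B'$ is at least $n(n-m-2)$. Therefore $n-m-2\le\frac{36}{49}n$, and $m+2\ge n/4$. □

*Remark 2:* The exponent in Theorem 4 also has the right order. By [6, Th. 4.4], if a graph has $N$ vertices, $M$ edges, and girth greater than $\ell$, then some metric on its vertices needs dimension greater than $M/(8N)$ for every distortion below $\ell$. For fixed $\ell\ge3$, such graphs exist with $M=\Omega(N^{1+1/(\ell-1)})$ [16, Sec. 15.3]. Every $N$-point metric is doubling with constant $N$. So a fixed distortion $D\ge2$ needs dimension $\Omega(\lambda^{1/D})$ in the worst case.

### C. Necessity of the Doubling Condition

**Theorem 8:** For a metric space $\mathcal D=\mathcal U$, the following are equivalent.

1. $\mathcal D$ is doubling.
2. For every $0<\varepsilon<1$, $\mathcal D$ has an $\varepsilon$-representation in some $R^{p,q}$.
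3. $\mathcal D$ has a map of finite distortion into some $R^{p,q}$.

*Proof:* Theorem 3 shows that 1) implies 2), and 2) clearly implies 3).

Suppose that $F$ has distortion $D$ and dimension $m$. Let $A$ be a finite $r$-separated set of diameter at most $R\ge r$. By (10), the functions $\Psi_F(x,\cdot)$ on $A$, for $x\in A$, lie in a linear space of dimension at most $m+2$. In the maximum norm, each has norm at most $R^2$. The functions belonging to $x\ne x'$ differ by at least $r^2/D^2$ at the point $x$. Comparing volumes of balls in this normed space gives

$$|A|\le(1+2D^2R^2/r^2)^{m+2}\le(3D^2)^{m+2}(R/r)^{2m+4}.$$

So $\mathcal D$ is homogeneous, and hence doubling. □

In particular, the Heisenberg group and Laakso's space, which have no embedding of finite distortion in Hilbert space [8], [9], embed in finite-dimensional pseudo-Euclidean spaces with distortion arbitrarily close to 1.

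## VI. Conclusion

For $(K,s)$-homogeneous databases with $K$ and $s$ fixed, we have replaced the additive guarantee of *MetricMap* by a contractive guarantee with relative error $\varepsilon$. It holds for arbitrary queries in dimension $O(\varepsilon^{-s}\log(2/\varepsilon))$, whatever the size of the database. This order is optimal for $K\ge2$, and the doubling assumption cannot be dropped.

The results concern dimension only. The constant $C$ is large, coordinates are treated as exact real numbers, and we do not claim that a query can be embedded with a number of distance evaluations independent of $N$. When only pairs of database objects must be preserved, a factor $\log(1/\varepsilon)$ remains between Theorems 3 and 7.
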